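\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[width=6.25in,height=8.5in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathrm F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title{\bf Random Basis Expansions for Functional Snippets: Identifiability and the Exact Cost of Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional snippets carry direct information on a covariance function only in a band around the diagonal. Existing methods fill in the rest by assuming analyticity, low rank or a similar structure. We ask what happens for a typical covariance function, obtained by drawing the coefficients of a basis expansion at random. Let $\gamma_0=\sum_k\lambda_kf_k\otimes f_k$, where $\lambda_k\asymp k^{-a}$ with $a>1$ and the $f_k$ are independent Gaussian processes of smoothness $r>0$. We show that almost surely every band determines $\gamma_0$ among all covariance functions, with H\"older stability of exact exponent $(a-1)/(a+2r)$. The optimal average-case rate for the integrated squared error from $n$ sparse and noisy snippets is
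\[
n^{-2r/(2r+1)}+n^{-(2a-1)/(2a+4r+1)},
\]
with no logarithmic gap and for every snippet length. Extrapolation is therefore free exactly when $a\ge 1/2+2r(2r+1)$. Below this threshold, more smoothness makes estimation harder.
\end{abstract}

\section{Introduction}

Covariance estimation underlies much of functional data analysis, from principal components to regression. It is well understood when the pairs of observation times fill the square (Yao et al., 2005; Cai and Yuan, 2010). In many longitudinal studies they do not. If each subject is followed for a time $\delta<1$ within $\T=[0,1]$, then the data, known as functional snippets, bear directly on the covariance function $\gamma_0$ only in the band $\T_\delta=\{(s,t)\in\T^2:|s-t|\le\delta\}$.

Several assumptions have been used to leave the band. They include a Markov structure (Delaigle and Hall, 2016), analyticity and finite rank (Descary and Panaretos, 2019), approximately low rank (Zhang and Chen, 2018), linear predictability (Delaigle et al., 2021) and a parametric correlation (Lin and Wang, 2022). Waghmare and Panaretos (2022) describe all completions from a chain of overlapping squares. They show that uniqueness forces perfect linear prediction of the whole curve from one piece, and they regard it as restrictive for that reason.

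Lin, Wang and Zhong (2021), henceforth LWZ, fit expansions $\Phi^\top(s)\mathbf L\mathbf L^\top\Phi(t)$ in an analytic basis $\Phi$. They call a family of covariance functions \emph{$\T_\delta$-identifiable} if distinct members differ on $\T_\delta$. They call it \emph{bounded sequentially compact} (BSC) if each $L^2$-bounded sequence in it has a subsequence converging pointwise to a member. They argue through examples that such families are plentiful, and state that on any of them their estimator converges at the rate of ordinary bivariate smoothing.

This parametrization suggests a test of both assertions: draw $\mathbf L$ at random. Is the resulting covariance function identifiable from snippets, and how much does extrapolation then cost? With independent Gaussian entries of polynomially decaying variance, the result has infinite rank and is built from functions of finite smoothness. Laws of this kind are used as priors in Bayesian factor models (Bhattacharya and Dunson, 2011; Montagna et al., 2012).

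We answer both questions. The mechanism is that the fine oscillations of a curve on any interval act as independent random measurements of all its latent scores. Each interval therefore holds an approximate copy of the whole curve. When this copy is passed from one interval to the next, the errors change only by constant factors, so the number of steps does not affect the exponent.

The closest earlier work is that of Waghmare and Panaretos (2022) and Zhang and Chen (2018), who also proceed through consecutive intervals. Our results differ from theirs in three ways. First, identifiability and the conditions needed for a rate are consequences of the model. Second, the exponent in the upper bound of Waghmare and Panaretos decreases with the number of intervals, while Zhang and Chen require the covariance beyond a slowly growing rank to be as small as the sampling error. Neither limitation arises here. Third, we prove a matching lower bound. We know of no earlier one that quantifies the cost of extrapolating a covariance function of infinite rank.

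Some of our tools are borrowed. Chained regressions go back to Delaigle and Hall (2016) and to the canonical completion of Waghmare and Panaretos. The random matrix estimate is adapted from Hinrichs et al.\ (2021). The regressions are computed by averaged stochastic gradient descent (Polyak and Juditsky, 1992; Dieuleveut and Bach, 2016), and the lower bound uses a flow of the type introduced by Nambu (1973).

To summarize, we prove almost sure identifiability with its exact stability exponent (Theorem \ref{thm:1}), and we determine the optimal rate of convergence (Theorems \ref{thm:2} and \ref{thm:3}). It follows that identifiable BSC families are indeed plentiful, that positive semidefiniteness lets even local bases extrapolate, and that the rate stated by LWZ cannot hold on all such families.

\section{Methodology}

We observe
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,
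\]
where $m\ge2$ is fixed and $|T_{ij}-T_{il}|\le\delta$. As in the covariance theory of LWZ the mean is known, and we set it to zero. A kernel $\gamma$ is identified with its integral operator. For functions $h,g$ we write $\gamma(h,g)=\iint h(s)\gamma(s,t)g(t)\dd s\dd t$.

\subsection{Random Covariance Functions}

Let $f_1,f_2,\dots$ be independent centered Gaussian processes on $\T$ with a common covariance $K$, whose reproducing kernel Hilbert space is $\HH$. The covariance function of the $X_i$ is drawn once, before the data, as
\begin{equation}\label{eq:model}
\gamma_0(s,t)=\sum_{k\ge1}\lambda_kf_k(s)f_k(t).
\end{equation}
Below, $\mathscr H^s$ is the Sobolev space of order $s$, and $\asymp$ means that a ratio is bounded above and below by positive constants.
\begin{description}
\item[A.1] $\lambda_k\asymp k^{-a}$ for some $a>1$.
\item[A.2] For some $r>0$ and $b=2r+1$, the space $\HH$ embeds continuously in $\mathscr H^{b/2}(0,1)$. Moreover, $\HH\supset C_c^\infty(0,1)$, and $\|f\|_\HH\le C\|f\|_{\mathscr H^{b/2}(\R)}$ for $f\in C_c^\infty(0,1)$.
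\end{description}
Under A.2 the $f_k$ have continuous versions with $\E\|f_k\|_\infty^2<\infty$. Hence \eqref{eq:model} converges uniformly almost surely.

\begin{example}[Random Fourier coefficients]\label{ex:1}
Let $\Phi$ be the orthonormal Fourier basis and let $\mathbf L$ have independent entries $L_{jk}\sim N(0,j^{-b}k^{-a})$. Then $\Phi^\top(s)\mathbf L\mathbf L^\top\Phi(t)$ has the form \eqref{eq:model}, and $\HH$ is the periodic Sobolev space of order $b/2$.
\end{example}

\begin{example}[Brownian and Mat\'ern components]
Condition A.2 holds for the Mat\'ern process of smoothness $r$. It holds with $r=1/2$ for Brownian motion and the Brownian bridge.
\end{example}

Put $\Lambda=\mathrm{diag}(\lambda_k)$, and define $V:L^2(\T)\to\ell^2$ by $Vh=(\lambda_k^{1/2}\langle f_k,h\rangle)_{k\ge1}$. Then $\gamma_0=V^\top V$.

\subsection{Covariance Estimation}\label{sec:est}

Divide $\T$ into $H=\lceil4/\delta\rceil$ equal cells $I_1,\dots,I_H$. Fix an integer $J>b/2$, and let $\psi$ be the $J$th derivative of a nonzero function in $C_c^\infty(0,1)$. Given $N\ge1$, divide the middle third of $I_j$ into $N$ equal intervals with left endpoints $t_{jl}$. The dictionary of the cell is
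\[
\Phi_j=(\phi_{j1},\dots,\phi_{jN})^\top,\qquad \phi_{jl}(t)=N^{r+1}\psi\{3HN(t-t_{jl})\}.
\]

Next we split point evaluation into scales. Let $w$ be bounded and supported on $[0,1]$, with integral one and vanishing moments of orders $1,\dots,J-1$. Put $w_{s,l}(u)=2^lHw\{\pm2^lH(u-s)\}$, with the plus sign if and only if $s\le1/2$, and
\[
h_{s,0}=w_{s,0},\qquad h_{s,l}=2^{lr}(w_{s,l}-w_{s,l-1})\quad(l\ge1).
\]
By continuity,
\begin{equation}\label{eq:scales}
\gamma_0(s,t)=\sum_{l,l'\ge0}2^{-r(l+l')}\gamma_0(h_{s,l},h_{t,l'}).
\end{equation}
We estimate each term separately. Fix $h=h_{s,l}$ and $g=h_{t,l'}$. Write $\omega(t)=\min(t,1-t)$ and $\|h\|_*^2=\int h^2/\omega$; this weight accounts for the scarcity of observations near the endpoints. Let $N$ be the largest positive integer with
\begin{equation}\label{eq:N}
N^{2a-1+b}\,W\le n,\qquad\text{where }W=\max(N^b,\|h\|_*^2,\|g\|_*^2),
\end{equation}
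and put $\nu=N^{1-a}$. If there is no such integer, the term is dropped.

Let $\pi$ be the density of $(T_{i1},T_{i2})$, and define
\[
Z_i(u,u')=Y_{i1}Y_{i2}\,u(T_{i1})u'(T_{i2})/\pi(T_{i1},T_{i2}).
\]
Split the subjects into $H+1$ batches of size $n_0=\lfloor n/(H+1)\rfloor$. Let $j_1,\dots,j_L$ index the consecutive cells leading from $s$ to $t$. Starting from $u_0=h$, we regress the current function on the next dictionary. At stage $k$ we set $x_0=0$ and make one pass through the $k$th batch:
\begin{equation}\label{eq:sgd}
x_i=x_{i-1}+\frac{Z_i(\Phi_{j_k},\,u_{k-1}-x_{i-1}^\top\Phi_{j_k})}{n_0\nu},
\qquad u_k=\frac1{n_0}\sum_{i=1}^{n_0}x_i^\top\Phi_{j_k}.
\end{equation}
Let $\hat\Psi(h,g)$ be the average of $Z_i(u_L,g)$ over the last batch.

The noiseless version of this procedure is described by the operators
\[
M_j=U_j^\top U_j/\nu,\qquad P_j=I-q(M_j),\qquad q(x)=\int_0^1e^{-ux}\dd u,
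\]
where $U_j$ has rows $V\phi_{j1},\dots,V\phi_{jN}$. Its error is
\[
\beta(h,g)=(Vg)^\top(I-P_{j_L}\cdots P_{j_1})Vh.
\]
The number $\E\beta(h,g)$ depends on the law \eqref{eq:model} but not on the realized $\gamma_0$. Our estimator is
\begin{equation}\label{eq:est}
\hat\gamma(s,t)=\sum_{l,l'}2^{-r(l+l')}\{\hat\Psi(h_{s,l},h_{t,l'})+\E\beta(h_{s,l},h_{t,l'})\},
\end{equation}
where the sum is over the finitely many retained terms. We write $\tilde\gamma$ for the same estimator without the offsets $\E\beta$. It requires only $a$, $r$ and the design law.

\section{Theory}

\subsection{Identifiability}

The first result does not involve the data. In it, a covariance function is any positive semidefinite kernel in $L^2(\T^2)$.

\begin{theorem}\label{thm:1}
Under A.1 and A.2, the following statements hold almost surely for every $\delta\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] There is $C=C(\gamma_0,\delta)<\infty$ such that every covariance function $\gamma$ satisfies
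\[
\|\gamma-\gamma_0\|_{L^2}\le C\big(\eta^{(a-1)/(a+2r)}+\eta\big),\qquad\text{where }\eta=\|\gamma-\gamma_0\|_{L^2(\T_\delta)}.
\]
\item[\rm(ii)] Statement (i) fails for every exponent larger than $(a-1)/(a+2r)$.
\end{enumerate}
\end{theorem}

In particular, no other continuous covariance function agrees with $\gamma_0$ on a band. The law of $\gamma_0$ on $C(\T^2)$ is inner regular, and compact subsets of $C(\T^2)$ are BSC. This gives the first part of the next corollary; the second is immediate.

\begin{corollary}
Assume A.1 and A.2.
\begin{enumerate}
\item[\rm(i)] For every $\epsilon>0$, some $\T_\delta$-identifiable BSC family contains $\gamma_0$ with probability at least $1-\epsilon$.
\item[\rm(ii)] A positive semidefinite estimator with $L^2(\T_\delta)$ error $O_P(\eta_n)$, $\eta_n\to0$, has $L^2(\T^2)$ error $O_P(\eta_n^{(a-1)/(a+2r)})$.
\end{enumerate}
\end{corollary}

For example, fit $\Phi^\top\mathbf L\mathbf L^\top\Phi$ to a pilot estimate on $\T_\delta$ by least squares, as do Delaigle et al.\ (2021). The projection of $\gamma_0$ on the tensor basis is a candidate, so the error on the band is at most twice the pilot error plus the approximation error. The fit then converges on the whole square whether $\Phi$ consists of analytic functions, B-splines or step functions. No family has to be specified.

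\subsection{Convergence Rate}

We adopt the design of LWZ, with Gaussian curves and errors.
\begin{description}
\item[B.1] The reference times $R_i$ are i.i.d.\ on $[\delta/2,1-\delta/2]$. Given these, the $T_{ij}$ are independent with density $f_{T|R}(\cdot\mid R_i)$ on $[R_i-\delta/2,R_i+\delta/2]$. Both densities are bounded above and below by positive constants on these intervals.
\item[B.2] Given $\gamma_0$, the $X_i$ are independent centered Gaussian processes with covariance $\gamma_0$. The $\varepsilon_{ij}$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$. The design, the errors and $(\gamma_0,X_1,\dots,X_n)$ are independent.
\end{description}
Probabilities refer to the joint law of $\gamma_0$ and the data. Put
\[
\tau=\min\Big\{\frac{2r}{2r+1},\ \frac{2a-1}{2a+4r+1}\Big\}.
\]

\begin{theorem}\label{thm:2}
Under A.1, A.2, B.1 and B.2, for every $\delta\in(0,1)$,
\[
\|\hat\gamma-\gamma_0\|_{L^2}^2=O_P(n^{-\tau}).
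\]
The same holds for $\tilde\gamma$ if the numerator $2a-1$ in $\tau$ is replaced by $2a-2$.
\end{theorem}

\begin{theorem}\label{thm:3}
Under the same conditions there is $c>0$ such that, for all large $n$,
\[
\inf_{\check\gamma}\Prob\big(\|\check\gamma-\gamma_0\|_{L^2}^2\ge cn^{-\tau}\big)\ge1/8.
\]
The infimum is over all estimators, including those that use $K$, $(\lambda_k)$, $\sigma$ and the design law.
\end{theorem}

For comparison, suppose that the $m$ times were independent and uniform on all of $\T$. Our proof of the lower bound $n^{-2r/(2r+1)}$ applies to that design as well. This bound is then attained up to a factor $\log n$, as in Cai and Yuan (2010). Indeed, the coefficients of $\gamma_0$ in the eigenbasis of $K$ have second moments $O\{(jl)^{-b}\}$, and it suffices to estimate those with $jl\le n^{1/b}$ by averages of the $Z_i$. Comparing the two terms in $\tau$ gives the following.

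\begin{corollary}
If $a\ge1/2+2r(2r+1)$, then snippets of any fixed length achieve a rate that observation times spread uniformly over $\T$ cannot improve. Otherwise snippets are slower by a power of $n$, however close $\delta$ is to one.
\end{corollary}

For Brownian components the rate is $n^{-1/2}$ when $a\ge5/2$, and $n^{-(2a-1)/(2a+3)}$ otherwise. In general the second exponent in $\tau$ decreases to zero as $r$ grows. Smooth components have weak fine oscillations, and these oscillations carry the information along $\T$.

\begin{remark}
Theorem \ref{thm:3} shows that Theorem 2 and Corollary 2 in the arXiv text of LWZ need further assumptions. Take Example \ref{ex:1} with $a=2$ and $r=3$, so that $\tau=3/17$. Then $\gamma_0$ lies in the periodic space $\mathscr H^2(\T^2)$. Choose a compact subset $\mathcal C_0$ of this space, of probability above $15/16$, consisting of covariance functions that satisfy Theorem \ref{thm:1}(i). Add all Fourier truncations of its members. The resulting family is still compact, hence BSC. It is $\T_\delta$-identifiable by Theorem \ref{thm:1} and the analyticity of the truncations. Their Corollary 2 would give a squared error $O_P(n^{-2/3})$ at every point of $\mathcal C_0$. By dominated convergence this contradicts Theorem \ref{thm:3}. The gap lies in their Claim 4, whose constant is obtained by compactness for a fixed basis size and radius but is then used uniformly in both.
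\end{remark}

\begin{remark}
Theorems \ref{thm:2} and \ref{thm:3} are average-case statements under \eqref{eq:model}, and their constants depend on $\delta$. The estimator $\hat\gamma$ uses the law of $\gamma_0$ through its offsets. We do not address whether the exponent $\tau$ can be attained when this law is unknown.
\end{remark}

\section*{Appendix A: Local Dictionaries}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\F$ for the Hilbert--Schmidt norm. Positive constants $c,C$ may change from line to line. They may depend on the model and on $\delta$, but not on $n,N,d,s,t,l,l'$. For $y\in\ell^2$, set
\[
D_j=(I+M_j)^{-1/2},\qquad \tn y^2=\sum_{j=1}^H|D_jy|^2,\qquad \Theta=\max_j\|D_j\Lambda^{1/2}\|.
\]

\begin{claim}\label{cl:sob}
Condition A.2 implies the following.
\begin{enumerate}
\item[\rm(i)] For $\phi=x^\top\Phi_j$, we have $\|\phi\|_*^2\asymp\|\phi\|_{L^2}^2\asymp N^b|x|^2$ and $K(\phi,\phi)\asymp|x|^2$.
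\item[\rm(ii)] $K(h_{s,l},h_{s,l})\le C$ and $c2^{lb}\le\|h_{s,l}\|_*^2\le C2^{lb}/\omega(s)$.
\item[\rm(iii)] The eigenvalues of $K$ satisfy $\mu_j\asymp j^{-b}$.
\item[\rm(iv)] There are orthonormal $e_1,e_2\in\HH$ whose supports are more than $\delta$ apart. For every $d\ge6$ they extend to an orthonormal basis $(e_j)$ of $\HH$ with $\sup_t\sum_{j>d}e_j^2(t)\le Cd^{-2r}$.
\end{enumerate}
\end{claim}

\begin{proof}
We use the identity $K(h,h)^{1/2}=\sup\{\langle h,f\rangle:\|f\|_\HH\le1\}$ and bounded linear Sobolev extension operators.

For (i), the $\phi_{jl}$ have disjoint supports on which $\omega\ge1/(3H)$, which gives the first statement. The choice of $\psi$ gives $\|\phi\|_{\mathscr H^{\pm J}(\R)}\le CN^{\pm J}\|\phi\|_{L^2}$. By interpolation, the same holds with $b/2$ in place of $J$. Therefore
\[
c|x|\le\|\phi\|_{L^2}^2/\|\phi\|_\HH\le K(\phi,\phi)^{1/2}\le C\|\phi\|_{\mathscr H^{-b/2}(\R)}\le C|x|.
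\]

For (ii), let $\|f\|_\HH\le1$ and let $\hat f$ be the Fourier transform of its extension. The moment conditions and the Cauchy--Schwarz inequality give
\[
|f(s)-\langle f,w_{s,l}\rangle|\le C\int|\hat f(u)|\min(1,|2^{-l}u|^J)\dd u\le C2^{-lr}.
\]
This bounds $K(h_{s,l},h_{s,l})$. Also $\|h_{s,l}\|_{L^2}^2\asymp2^{lb}$, and $\omega\ge\omega(s)/2$ on the support of $h_{s,l}$.

For the rest, extend the elements of $\HH$ to functions of period two. Let $\HH_d$ be the subspace on which the Fourier coefficients of order below $d/4$ in absolute value vanish. Its codimension is at most $d/2+1$, and on it
\[
\|f\|_{L^2}\le Cd^{-b/2}\|f\|_\HH,\qquad\|f\|_\infty\le Cd^{-r}\|f\|_\HH.
\]
The first bound, part (i) and the min--max principle give (iii). For (iv), take a smooth $e_1$ supported in $(0,(1-\delta)/2)$, and a smooth $e_2$ orthogonal to it and supported in $((1+\delta)/2,1)$. Choose $e_3,\dots,e_d$ so that the span of $e_1,\dots,e_d$ contains $\HH_d^\perp$, and use the second bound.
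\end{proof}

\begin{claim}\label{cl:rmt}
For every $p\ge1$ we have $\E\Theta^{2p}\le C_pN^{-ap}$ and $\E\tn{Vh}^{2p}\le C_p\{\nu K(h,h)\}^p$. These bounds persist if some $\lambda_k$ are replaced by zero. Moreover, $\sup_N\max_j\|D_jV\|_\F^2/\nu<\infty$ almost surely.
\end{claim}

\begin{proof}
By Claim \ref{cl:sob}(i), $U_j=\Sigma_j^{1/2}G\Lambda^{1/2}$, where $cI\preceq\Sigma_j\preceq CI$ and $G$ is an $N\times\infty$ standard Gaussian array. Split $G=(G',G'')$ after column $k=\lfloor N/2\rfloor$. Lemmas 11 and 12 of Hinrichs et al.\ (2021) state that, for a nonincreasing nonnegative sequence $(\sigma_i)\in\ell^2$, with probability at least $1-2e^{-N/100}$,
\[
s_{\min}(G')\ge\sqrt N/7,\qquad
\|G''\mathrm{diag}(\sigma_i)_{i>k}\|\le\tfrac32\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}+11\sigma_{k+1}\sqrt N.
\]
Take $\sigma_i^2=Ci^{-a}\ge\lambda_i$, so that the last bound is at most $C\sqrt\nu$. For $x\in\ell^2$, split $y=\Lambda^{1/2}x$ as $(y',y'')$. On the above event,
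\[
|y''|\le CN^{-a/2}|x|,\qquad \sqrt N|y'|/7\le|Gy|+|G''y''|\le C|U_jx|+C\sqrt\nu|x|.
\]
Hence $|\Lambda^{1/2}x|^2\le CN^{-a}|D_j^{-1}x|^2$, and so $\Prob(\Theta^2>CN^{-a})\le2He^{-N/100}$. Since $\Theta\le C$ always, the moment bound for $\Theta$ follows.

Splitting $Vh$ after coordinate $N$ gives
\[
|D_jVh|^2\le2\Theta^2\sum_{k\le N}\langle f_k,h\rangle^2+2\sum_{k>N}\lambda_k\langle f_k,h\rangle^2,
\]
which yields the second moment bound. Summing over an orthonormal basis bounds $\|D_jV\|_\F^2$ by the same expression with $\|f_k\|_{L^2}^2$ in place of $\langle f_k,h\rangle^2$. Almost surely, $\Theta^2=O(N^{-a})$ by the Borel--Cantelli lemma and $\sum_{k\le N}\|f_k\|_{L^2}^2=O(N)$ by the strong law. Summing the tail over dyadic blocks completes the proof.
\end{proof}

\section*{Appendix B: Technical Proofs}

\begin{proof}[Proof of Theorem \ref{thm:1}]
It suffices to treat a fixed rational $\delta$.

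(i) Constants in this part may depend on the realization. For $h\in L^2(\T)$, put $x=(U_jU_j^\top+\nu I)^{-1}U_jVh$ and $\mathcal L_jh=x^\top\Phi_j$. The ridge identity
\[
|Vh-U_j^\top x|^2+\nu|x|^2=|D_jVh|^2
\]
and Claims \ref{cl:sob} and \ref{cl:rmt} show that, for all $N$,
\begin{equation}\label{eq:pred}
\|V-V\mathcal L_j\|_\F^2\le C\nu,\qquad\|\mathcal L_j\|^2\le CN^b.
\end{equation}

Let $\Delta=\gamma-\gamma_0$ and $\epsilon=\nu+\eta N^b$, and let $\Pi_j$ be multiplication by the indicator of $I_j$. Fix $j\le j'$. Set $\mathcal A_j=\Pi_j$ and $\mathcal B_{j'}=\Pi_{j'}$. For the remaining indices $i$ in $[j,j']$, set $\mathcal A_i=\mathcal L_i\Pi_j$ and $\mathcal B_i=\mathcal L_i\Pi_{j'}$.

Let $E$ be any of the differences $\mathcal A_i-\mathcal A_{i+1}$ or $\mathcal B_i-\mathcal B_{i-1}$. Functions in its range are supported on two adjacent cells. Thus \eqref{eq:pred} gives
\[
\|E^\top\gamma_0E\|_\F\le\|VE\|_\F^2\le C\nu,\qquad\|E^\top\Delta E\|_\F\le C\eta N^b,
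\]
and so $\|E^\top\gamma E\|_\F\le C\epsilon$. Positive semidefiniteness implies
\[
\|E^\top\gamma E'\|_\F^2\le\|E^\top\gamma E\|_\F\|E'^\top\gamma E'\|_\F,
\]
and likewise for $\gamma_0$. Therefore $\|E^\top\Delta E'\|_\F\le C\epsilon$ for any two such differences, however far apart their cells are.

Put $F_{i,i'}=\mathcal A_i^\top\Delta\mathcal B_{i'}$. If $i'-i\in\{0,1\}$, then $\|F_{i,i'}\|_\F\le C\eta N^b$. If $i'-i\ge2$, then
\[
F_{i,i'}=F_{i+1,i'}+F_{i,i'-1}-F_{i+1,i'-1}+(\mathcal A_i-\mathcal A_{i+1})^\top\Delta(\mathcal B_{i'}-\mathcal B_{i'-1}).
\]
Induction on $i'-i$ gives $\|\Pi_j\Delta\Pi_{j'}\|_\F\le C\epsilon$. Hence $\|\Delta\|_{L^2}\le C(N^{1-a}+\eta N^b)$ for all $N$. Take $N=\lceil\eta^{-1/(a+2r)}\rceil$, or let $N\to\infty$ if $\eta=0$.

(ii) In the basis of Claim \ref{cl:sob}(iv), write
\begin{equation}\label{eq:expand}
f_k=\sum_{j\le d}\xi_{jk}e_j+f_k^\perp,\qquad f_k^\perp=\sum_{j>d}\xi_{jk}e_j,\qquad\sup_t\E f_k^\perp(t)^2\le Cd^{-2r},
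\end{equation}
with independent standard normal $\xi_{jk}$. Restrict $\Lambda$ and the rows $\xi_j=(\xi_{jk})_k$ to $d<k\le3d$. Let $S$ be the span of $\Lambda^{1/2}\xi_3,\dots,\Lambda^{1/2}\xi_d$. The squared distances of $\xi_1$ and $\xi_2$ from the span of $\xi_3,\dots,\xi_d$ are $\chi^2_{d+2}$ variables. So, with probability tending to one, $\Lambda^{1/2}\xi_1$ and $\Lambda^{1/2}\xi_2$ are at distance at least $cd^{(1-a)/2}$ from $S$.

Let the unit vector $z\in S^\perp$ bisect the smaller angle between the lines through their projections on $S^\perp$. On the same event, $t_i=z^\top\Lambda^{1/2}\xi_i$ satisfies $|t_i|\ge cd^{(1-a)/2}$ for $i=1,2$. Since $z$ depends only on $\xi_1,\dots,\xi_d$,
\[
u:=\sum_kz_k\lambda_k^{1/2}f_k=t_1e_1+t_2e_2+u^\perp,\qquad\E\|u^\perp\|_{L^2}^2\le Cd^{-a-2r}.
\]
The kernel $\gamma_0-u\otimes u=V^\top(I-zz^\top)V$ is positive semidefinite. Hence so is
\begin{align*}
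\gamma&=\gamma_0-u\otimes u+\sum_{i=1,2}(t_ie_i+u^\perp)\otimes(t_ie_i+u^\perp)\\
&=\gamma_0+u^\perp\otimes u^\perp-t_1t_2(e_1\otimes e_2+e_2\otimes e_1).
\end{align*}
The last term vanishes on $\T_\delta$. With probability tending to one, therefore, $\eta\le d^{-a-2r}\log d$ while $\|\gamma-\gamma_0\|_{L^2}\ge cd^{1-a}$. Almost surely this happens for infinitely many $d$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $\Omega_A=\{\sup_t\gamma_0(t,t)\le A\}$, whose probability tends to one as $A\to\infty$. Constants may now depend on $A$, and $n$ is large. For a retained pair $(h,g)$, Claims \ref{cl:bias} and \ref{cl:var} below give
\begin{equation}\label{eq:pair}
\E\big[1_{\Omega_A}\{\hat\Psi(h,g)+\E\beta(h,g)-\gamma_0(h,g)\}^2\big]\le CN^{1-2a}.
\end{equation}
For a dropped pair, $\E\gamma_0(h,g)^2\le C$ by Claim \ref{cl:sob}(ii).

Put $\theta=(2a-1)/(2a-1+2b)$ and $\kappa=(2a-1)/(2a-1+b)$. By the maximality of $N$ in \eqref{eq:N}, in both cases the root mean squared error of the term on $\Omega_A$ is at most
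\[
C\big\{n^{-\theta/2}+\min(1,\|h\|_*^2/n)^{\kappa/2}+\min(1,\|g\|_*^2/n)^{\kappa/2}\big\}.
\]
Since $b\tau/2\le r$ and $0<\tau\le\theta<\kappa$, for every $x>0$ we have
\[
\sum_{l\ge0}2^{-lr}\min(1,2^{lb}x)^{\kappa/2}
\le x^{\tau/2}\sum_{l\ge0}\min\{(2^{lb}x)^{-\tau/2},(2^{lb}x)^{(\kappa-\tau)/2}\}\le Cx^{\tau/2}.
\]
Apply Minkowski's inequality to the difference of \eqref{eq:est} and \eqref{eq:scales}, and use Claim \ref{cl:sob}(ii). This gives
\[
\E\big[1_{\Omega_A}\{\hat\gamma(s,t)-\gamma_0(s,t)\}^2\big]\le Cn^{-\tau}\{\omega(s)^{-\tau}+\omega(t)^{-\tau}\}.
\]
The right side is integrable because $\tau<1$, which proves the result for $\hat\gamma$.

For $\tilde\gamma$, the same claims give \eqref{eq:pair} without the offset and with $N^{2-2a}$ on the right. The argument then applies with the numerator $2a-2$ in $\theta$ and $\kappa$.
\end{proof}

In the next two proofs we label the cells $j_1,\dots,j_L$ as $1,\dots,L$.

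\begin{claim}\label{cl:bias}
For a retained pair, $\E\beta(h,g)^2\le CN^{2-2a}$ and $\mathrm{Var}\,\beta(h,g)\le CN^{1-2a}$.
\end{claim}

\begin{proof}
For a nonnegative integrand, $\int_0^1(\cdot)\dd u\le3\int_0^\infty e^{-u}(\cdot)\dd u$. Thus, for $x,y\ge0$,
\begin{equation}\label{eq:q}
0\le q(x)\le\min\Big(1,\frac3{1+x}\Big),\qquad\Big|\frac{q(x)-q(y)}{x-y}\Big|\le\frac3{(1+x)(1+y)}.
\end{equation}
With $Q_j=q(M_j)$, the first bound implies that for all $x,y\in\ell^2$,
\begin{equation}\label{eq:P}
|y^\top Q_jx|\le3\tn x\,\tn y,\qquad\tn{P_jy}\le\tn y+\sqrt H|Q_jy|\le C\tn y.
\end{equation}
Since $I-P_L\cdots P_1=\sum_jP_L\cdots P_{j+1}Q_j$ and each $P_j$ is symmetric,
\begin{equation}\label{eq:chain}
|y^\top(I-P_L\cdots P_1)x|\le C\tn x\,\tn y.
\end{equation}
Claim \ref{cl:rmt} now gives $\E\beta^2\le C\nu^2$.

For the variance we may assume that only finitely many $\lambda_k$ are nonzero. The bounds below are uniform in this truncation, and $|\beta|\le2|Vh||Vg|$ allows passage to the limit. Then $\beta$ is a smooth function of a finite standard Gaussian array, whose $k$th column generates the inner products of $f_k$ with $h$, $g$ and the dictionaries.

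Let a dot denote differentiation along a unit direction of this array. By Claim \ref{cl:sob}(i) and (ii), the derivatives of $Vh$ and $Vg$ have the form $\Lambda^{1/2}y$ with $|y|\le C$, so their $\tn\cdot$ norms are at most $C\Theta$. Likewise $\dot U_j=\dot G\Lambda^{1/2}$ with $\|\dot G\|_\F\le C$. In an eigenbasis of $M_j$, the entries of $\dot Q_j$ are those of $\dot M_j$ multiplied by divided differences of $q$. By \eqref{eq:q} and $\|U_jD_j\|\le\sqrt\nu$,
\[
\|D_j^{-1}\dot Q_jD_j^{-1}\|_\F\le3\|D_j\dot M_jD_j\|_\F\le6\nu^{-1}\Theta\|\dot G\|_\F\|U_jD_j\|\le C\Theta\nu^{-1/2}.
\]
The product rule, \eqref{eq:P} and \eqref{eq:chain} yield
\[
|\nabla\beta|\le C\Theta\big(\tn{Vh}+\tn{Vg}+\nu^{-1/2}\tn{Vh}\,\tn{Vg}\big).
\]
By the Gaussian Poincar\'e inequality and Claim \ref{cl:rmt}, $\mathrm{Var}\,\beta\le\E|\nabla\beta|^2\le CN^{-a}\nu=CN^{1-2a}$.
\end{proof}

\begin{claim}\label{cl:var}
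For a retained pair, $\E[1_{\Omega_A}\{\hat\Psi(h,g)-(Vg)^\top P_L\cdots P_1Vh\}^2]\le CN^{1-2a}$.
\end{claim}

\begin{proof}
Work on $\Omega_A$, and let $\E_0$ denote expectation given $(f_k)$. The reference times compatible with two times $s,t$ form an interval of length $\min\{1-\delta,\omega(s),\omega(t),\delta-|s-t|\}$. So $\pi(s,t)\ge c\,\omega(t)$ whenever $s$ lies in the middle third of a cell and $|s-t|\le\delta/2$. All pairs used in Section \ref{sec:est} are of this type. For the functions $u$ occurring there, held fixed,
\begin{equation}\label{eq:Z}
\E_0Z_i(\Phi_k,u)=U_kVu,\qquad\E_0\{y^\top Z_i(\Phi_k,u)\}^2\le CN^b|y|^2\|u\|_*^2.
\end{equation}

Fix a stage $k$. Write $\rho=1/(n_0\nu)$, $S=U_kU_k^\top$ and $v_k=Vu_k$. On $\Omega_A$ we have $\|S\|\le CN^b$, so \eqref{eq:N} gives $\rho\|S\|\le Cn^{-1/2}\le1$. The recursion \eqref{eq:sgd} reads
\[
x_i=(I-\rho S)x_{i-1}+\rho U_kv_{k-1}+\rho\zeta_i.
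\]
Here the $\zeta_i$ are martingale differences, and by \eqref{eq:Z},
\begin{equation}\label{eq:zeta}
\E_0(y^\top\zeta_i)^2\le CN^b|y|^2\,\E_0(\|u_{k-1}\|_*^2+N^b|x_{i-1}|^2).
\end{equation}
Put $G_i=\rho\sum_{p=0}^{i-1}(I-\rho S)^pU_k$ for $i\le n_0$. An eigenvalue $x>0$ of $M_k$ corresponds to the eigenvalue $\{1-(1-x/n_0)^i\}^2/(\nu x)$ of $G_i^\top G_i$. This is at most $\min(1,x)^2/(\nu x)$, so
\begin{equation}\label{eq:G}
|G_iy|^2\le2\nu^{-1}|D_ky|^2.
\end{equation}
Solving the recursion gives
\begin{gather*}
x_i=G_iv_{k-1}+\rho\sum_{p\le i}(I-\rho S)^{i-p}\zeta_p,\\
v_k=\tilde P_kv_{k-1}+\epsilon_k,\qquad\epsilon_k=\frac1{n_0}\sum_{p=1}^{n_0}G_{n_0-p+1}^\top\zeta_p,
\end{gather*}
where $\tilde P_k=I-\tilde q(M_k)$ and $\tilde q(x)=n_0^{-1}\sum_{i=1}^{n_0}(1-x/n_0)^i$. On $[0,n_0]$ we have $(1-x/n_0)q(x)\le\tilde q(x)\le q(x)$, by summing the geometric series and by comparison with the integral. Hence $\|\tilde P_k-P_k\|\le1/n_0$, and $\tn{\tilde P_ky}\le C\tn y$ as in \eqref{eq:P}.

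Let $\Xi_h=1+\tn{Vh}^2/\nu$. We show by induction that
\begin{equation}\label{eq:ind}
\E_0\|u_k\|_*^2\le CW\Xi_h,\qquad\E_0\tn{v_k}^2\le C\nu\Xi_h.
\end{equation}
This holds for $k=0$; assume it for $k-1$. Since $\rho^2N^{1+b}W\le C/n_0$ by \eqref{eq:N}, the bounds \eqref{eq:zeta} and \eqref{eq:G} give
\[
\E_0|x_i|^2\le C\Xi_h+\frac C{n_0}\sum_{p\le i}(\Xi_h+\E_0|x_{p-1}|^2).
\]
Gronwall's inequality yields $\E_0|x_i|^2\le C\Xi_h$, and hence the first part of \eqref{eq:ind}. Use \eqref{eq:zeta} and \eqref{eq:G} again, together with $N^bW/n\le N^{1-2a}$, to obtain
\begin{equation}\label{eq:eps}
\E_0(y^\top\epsilon_k)^2\le CN^{1-2a}\,\Xi_h\,|D_ky|^2/\nu.
\end{equation}
The vector $\epsilon_k$ lies in the range of $U_k^\top$, of dimension at most $N$. Thus $\E_0|\epsilon_k|^2\le CN^{2-2a}\Xi_h/\nu=C\nu\Xi_h$, which gives the second part of \eqref{eq:ind}.

Given the earlier batches, $\hat\Psi$ has mean $(Vg)^\top v_L$. By \eqref{eq:Z}, its expected conditional variance is at most $CN^bW\Xi_h/n_0\le CN^{1-2a}\Xi_h$. Furthermore,
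\[
(Vg)^\top v_L=(Vg)^\top\tilde P_L\cdots\tilde P_1Vh+\sum_k(\tilde P_{k+1}\cdots\tilde P_LVg)^\top\epsilon_k.
\]
Applying \eqref{eq:eps} to each summand, we find
\[
\E_0\{\hat\Psi-(Vg)^\top P_L\cdots P_1Vh\}^2\le CN^{1-2a}\Xi_h\Xi_g+Cn^{-2}|Vh|^2|Vg|^2.
\]
Take expectations, and use Claim \ref{cl:rmt} and $n^{-1}\le N^{1-2a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Suppose that $\gamma$ and $\gamma'$ are coupled so that each has the law of $\gamma_0$, and put $\Delta=\gamma'-\gamma$. Suppose also that a seminorm $\varrho$ satisfies $\varrho(\Delta)\ge2\epsilon$ on an event $\mathcal E$. The Kullback--Leibler divergence between centered normal laws with covariances $\Sigma,\Sigma'\succeq\sigma^2I$ is at most $\|\Sigma-\Sigma'\|_\F^2/(2\sigma^4)$. Apply the two-point testing bound and Pinsker's inequality for fixed $(\gamma,\gamma')$, and average over $\mathcal E$. For every estimator $\check\gamma$ this gives
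\begin{equation}\label{eq:test}
2\Prob\{\varrho(\check\gamma-\gamma_0)\ge\epsilon\}\ge\Prob(\mathcal E)-\Big[\frac n{4\sigma^4}\sum_{j,l\le m}\E\{1_{\mathcal E}\Delta^2(T_{1j},T_{1l})\}\Big]^{1/2}.
\end{equation}

First take the coupling of Claim \ref{cl:couple} below, with $d=\lceil C_0n^{1/(2a+4r+1)}\rceil$ and $\varrho$ the $L^2$ norm. For large $C_0$ the right side of \eqref{eq:test} is at least $1/2$. So with probability at least $1/4$ the squared error exceeds $cd^{1-2a}\asymp n^{-(2a-1)/(2a+4r+1)}$.

Next expand $f_1=\sum_j\mu_j^{1/2}z_j\varphi_j$ in the eigenbasis of $K$. Let $d=\lceil C_0n^{1/b}\rceil$ and $d<j\le2d$, and obtain $\gamma'$ by changing the sign of $z_j$. With $\bar f=f_1-\mu_j^{1/2}z_j\varphi_j$,
\[
\Delta=-2\lambda_1\mu_j^{1/2}z_j(\varphi_j\otimes\bar f+\bar f\otimes\varphi_j),\qquad
\E\Delta^2(s,t)\le C\mu_j\{\varphi_j^2(s)+\varphi_j^2(t)\}.
\]
The marginal density of the times is bounded and $\mu_j\asymp d^{-b}$. So the square root in \eqref{eq:test} is at most $1/4$ for large $C_0$. Take $\varrho(\Delta)=|\Delta(\varphi_1,\varphi_j)|=2\lambda_1(\mu_1\mu_j)^{1/2}|z_1z_j|$, and take $\mathcal E=\{|z_1z_j|\ge c\}$ of probability $3/4$. Then each of the $d$ events
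\[
\{|(\check\gamma-\gamma_0)(\varphi_1,\varphi_j)|\ge cd^{-b/2}\},\qquad d<j\le2d,
\]
has probability at least $1/4$. Hence at least $d/8$ of them occur with probability at least $1/8$. In that case Bessel's inequality gives $\|\check\gamma-\gamma_0\|_{L^2}^2\ge cd^{1-b}\asymp n^{-2r/(2r+1)}$.
\end{proof}

\begin{claim}\label{cl:couple}
For all large $d$ there are $\gamma,\gamma'$, each with the law of $\gamma_0$, and an event $\mathcal E$ with $\Prob(\mathcal E)\ge3/4$, such that $\Delta=\gamma'-\gamma$ satisfies
\[
\|\Delta\|_{L^2}\ge cd^{1/2-a}\ \text{ on }\mathcal E,\qquad
\sup_{(s,t)\in\T_\delta}\E\{1_{\mathcal E}\Delta^2(s,t)\}\le Cd^{-2a-4r-1}.
\]
\end{claim}

\begin{proof}
In the expansion \eqref{eq:expand}, the coefficient of $e_i\otimes e_j$ in $\gamma=\gamma_0$ is $\sum_k\lambda_k\xi_{ik}\xi_{jk}$. We construct a measure-preserving transformation of the array $(\xi_{jk})$. Among the coefficients with $\min(i,j)\le d$, it changes only those of $e_1\otimes e_2$ and $e_2\otimes e_1$, and these two functions vanish on $\T_\delta$.

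For a large fixed integer $k_0$, consider the five blocks of column indices $(k_0^id,(k_0^i+3)d]$, $i=1,\dots,5$. By A.1, the values $\bar\lambda_k=d^a\lambda_k$ on these blocks lie in five disjoint compact subintervals of $(0,\infty)$ that do not depend on $d$. Call the first three blocks $B_1,B_2,B_3$, the union of the last two $B_0$, and the union of all five $B$. Only columns in $B$ will change. From now on $\xi_j\in\R^B$ is the restricted row, and $\bar\Lambda=\mathrm{diag}(\bar\lambda_k)_{k\in B}$.

\emph{Step 1: four directions.} We choose unit vectors $y_0,\dots,y_3$, depending only on $\xi_2,\dots,\xi_d$ and with $y_l$ supported on $B_l$, such that
\begin{equation}\label{eq:orth}
y_l^\top\bar\Lambda\xi_i=y_l^\top\bar\Lambda^2\xi_i=0\qquad(0\le l\le3,\ 2\le i\le d),
\end{equation}
with the single exception of $y_0^\top\bar\Lambda\xi_2$. This exceptional product will be at least $c\sqrt d$ with probability tending to one. For $l\ge1$ the choice is possible because there are fewer than $2d$ conditions in dimension $3d$.

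For $l=0$, let $P$ project onto the vectors supported on $B_0$ that satisfy the conditions with $i\ge3$. It is independent of $\xi_2$. Its corank in $\R^{B_0}$ is at most $2d$, so $\sum P_{kk}\ge d$ over each of the two blocks in $B_0$. For a unit vector $(u_1,u_2)$, the separation of the intervals gives $|u_1\bar\lambda_k+u_2\bar\lambda_k^2|\ge c$ throughout at least one of these blocks. Therefore
\[
\E\{|P(u_1\bar\Lambda+u_2\bar\Lambda^2)\xi_2|^2\mid P\}=\sum_kP_{kk}(u_1\bar\lambda_k+u_2\bar\lambda_k^2)^2\ge cd.
\]
The entries of the Gram matrix of $P\bar\Lambda\xi_2$ and $P\bar\Lambda^2\xi_2$ have conditional variance $O(d)$. Its smallest eigenvalue is thus at least $cd$ with probability tending to one. Take $y_0$ along the component of $P\bar\Lambda\xi_2$ orthogonal to $P\bar\Lambda^2\xi_2$. If this component vanishes, take any unit vector satisfying the constraints.

\emph{Step 2: moving the first row.} Write $\xi_1=x+\sum_{l=0}^3z_ly_l$ with $x$ orthogonal to the $y_l$. Then $z\sim N(0,I_4)$ is independent of $(x,\xi_2,\dots,\xi_d)$. Since the $y_l$ have disjoint supports, for $p=0,1,2$ we have
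\[
S_p(z):=\xi_1^\top\bar\Lambda^p\xi_1=\sum_l(\alpha_{pl}z_l^2+2\alpha'_{pl}z_l)+x^\top\bar\Lambda^px.
\]
Here $\alpha_{pl}=y_l^\top\bar\Lambda^py_l$ is bounded, $\alpha'_{pl}=y_l^\top\bar\Lambda^px$ has a bounded second moment, and $S_0(z)=|z|^2+|x|^2$.

Define a polynomial vector field $F=(F_0,\dots,F_3)$ on $\R^4$ by
\[
u^\top F=\det(u,\nabla S_0,\nabla S_1,\nabla S_2),\qquad u\in\R^4.
\]
It has zero divergence, by the symmetry of second derivatives, and it is orthogonal to the three gradients. Its flow therefore preserves volume and each $S_p$. In particular the flow preserves $|z|$, exists for all time and leaves $N(0,I_4)$ invariant.

The component $F_0=8\det(\alpha_{pl}z_l+\alpha'_{pl})_{0\le p\le2,\,1\le l\le3}$ is affine in each of $z_1,z_2,z_3$. Its coefficient of $z_1z_2z_3$ is $8\det(\alpha_{pl})$. By multilinearity, $\det(\alpha_{pl})$ is a weighted average of Vandermonde determinants with one node in each of three separated intervals. Its absolute value is thus at least $c$. Conditioning on all but one variable at a time gives $\Prob(|F_0(z)|<c\epsilon^3)\le3\epsilon$.

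Hence, with probability at least $0.9$, we have $|F_0(z)|\ge c$ and $|z|+\max|\alpha'_{pl}|\le C$. On this event the trajectory has a uniformly bounded second derivative. Let $z'$ be its position after a sufficiently small fixed time, so that $|z_0'-z_0|\ge c$ on the event. Put $\xi_1'=x+\sum_lz_l'y_l$. By Step 1, on an event of probability at least $0.9-o(1)$,
\begin{equation}\label{eq:move}
|\xi_1'-\xi_1|\le C,\qquad|\vartheta|\ge c\sqrt d,\qquad\text{where }\vartheta=\xi_2^\top\bar\Lambda(\xi_1'-\xi_1).
\end{equation}

\emph{Step 3: rotating the remaining rows.} Let $\mathcal Y$ be the span of $\bar\Lambda\xi_2,\dots,\bar\Lambda\xi_d$. The vectors $\bar\Lambda\xi_1$ and $\bar\Lambda\xi_1'$ have equal norms, because $S_2$ is preserved. They have equal projections on $\mathcal Y$, by \eqref{eq:orth}. So there is a plane rotation $O$ that fixes $\mathcal Y$ pointwise and maps the first vector to the second, with
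\[
\|O-I\|_\F=\sqrt2\,|\bar\Lambda(\xi_1'-\xi_1)|/\mathrm{dist}(\bar\Lambda\xi_1,\mathcal Y).
\]
The squared distance is at least a constant times a $\chi^2_{14d+1}$ variable. Thus, on an event $\mathcal E_0$ of probability at least $0.8$ determined by $\xi_1,\dots,\xi_d$, both \eqref{eq:move} and $\|O-I\|_\F^2\le C/d$ hold.

Set $\xi_j'=\xi_j$ for $2\le j\le d$ and $\xi_j'=O\xi_j$ for $j>d$. The first $d$ rows keep their joint law by Step 2, and $O$ is independent of the later rows. Hence the new array is again standard Gaussian. Let $\gamma'$ be the covariance function built from it.

\emph{Step 4: the difference.} For $i,j\le d$ with $\{i,j\}\ne\{1,2\}$, the product $\xi_i^\top\bar\Lambda\xi_j$ is unchanged, by \eqref{eq:orth} and the conservation of $S_1$. For $i\le d<j$ it is unchanged because $\bar\Lambda\xi_i'=O\bar\Lambda\xi_i$. With $f^\perp=(f_k^\perp)_{k\in B}$ and $\Gamma=O^\top\bar\Lambda O-\bar\Lambda$, we obtain
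\[
d^a\Delta(s,t)=\vartheta\{e_1(s)e_2(t)+e_2(s)e_1(t)\}+f^\perp(s)^\top\Gamma f^\perp(t).
\]
The matrix $\Gamma$ is symmetric, has trace zero and is independent of $f^\perp$. On $\mathcal E_0$ it satisfies $\|\Gamma\|_\F^2\le C/d$. The Gaussian fourth moment formula and \eqref{eq:expand} give, for all $s,t$,
\[
\E\big[1_{\mathcal E_0}\{f^\perp(s)^\top\Gamma f^\perp(t)\}^2\big]\le Cd^{-1-4r}.
\]
The term containing $\vartheta$ vanishes on $\T_\delta$, so this proves the bound on the band. That term has $L^2(\T^2)$ norm at least $c\sqrt d$ on $\mathcal E_0$. Let $\mathcal E$ be the part of $\mathcal E_0$ on which the term containing $\Gamma$ has $L^2(\T^2)$ norm at most one. By Markov's inequality $\Prob(\mathcal E)\ge3/4$ for large $d$, and the claim follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. \emph{Biometrika} 98, 291--306.
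\item Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report, University of Pennsylvania.
\item Delaigle, A. and Hall, P. (2016). Approximating fragmented functional data by segments of Markov chains. \emph{Biometrika} 103, 779--799.
\item Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. \emph{J. Amer. Statist. Assoc.} 116, 1383--1401.
\item Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. \emph{Biometrika} 106, 145--160.
\item Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44, 1363--1399.
\item Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. \emph{Trans. Amer. Math. Soc.} 374, 8691--8713. Numbering as in arXiv:1901.06639.
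\item Lin, Z. and Wang, J.-L. (2022). Mean and covariance estimation for functional snippets. \emph{J. Amer. Statist. Assoc.} 117, 348--360.
\item Lin, Z., Wang, J.-L. and Zhong, Q. (2021). Basis expansions for functional snippets. \emph{Biometrika} 108, 709--726. Numbering as in arXiv:1905.07067.
\item Montagna, S., Tokdar, S. T., Neelon, B. and Dunson, D. B. (2012). Bayesian latent factor regression for functional and longitudinal data. \emph{Biometrics} 68, 1064--1073.
\item Nambu, Y. (1973). Generalized Hamiltonian dynamics. \emph{Phys. Rev. D} 7, 2405--2412.
\item Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.
\item Waghmare, K. G. and Panaretos, V. M. (2022). The completion of covariance kernels. \emph{Ann. Statist.} 50, 3281--3306.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.
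\item Zhang, A. and Chen, K. (2018). Nonparametric covariance estimation for mixed longitudinal studies, with applications in midlife women's health. arXiv:1711.00101.
\end{list}

\end{document}
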